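\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\hb}{\hat{\boldsymbol{\beta}}}
\newcommand{\hu}{\hat{\mathbf{u}}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\done}{\hfill$\square$}

\title{\bf A Short Convergence Proof for the Majorization-Minimization Dual Stagewise Algorithm}
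\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized lasso imposes structure on a fitted model by penalizing a linear transformation of its coefficients. Chen and Chen introduced the majorization-minimization dual stagewise (MM-DUST) algorithm to approximate its solution paths. Their main theorem states that, for a smooth and strongly convex loss, the approximation converges uniformly as the step size $\varepsilon$ tends to zero. We give a short, self-contained proof, consisting of a one-step inequality and an induction on objective values. It uses no duality theorem, no subgradients, no exact solution of a subproblem, and no continuity of the exact paths. It also covers the steps at which the algorithm rejects an update, which the original proof does not treat. The resulting rate $\sqrt{\varepsilon}$ is sharp, and the same argument applies to logistic and Cox regression whenever the unpenalized estimate exists and is unique.
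\end{abstract}

\section{Introduction}

Many regularized estimators, among them the lasso, the fused lasso and trend filtering, are instances of the \emph{generalized lasso} \citep{tt2011},
\begin{align}
\mathop{\mbox{minimize}}_{\bbeta\in\mathbb{R}^p}\ F_\lambda(\bbeta)=f(\bbeta)+\lambda\|\D\bbeta\|_1. \label{eq:glasso}
\end{align}
Here $f$ is a convex loss, $\D\in\mathbb{R}^{m\times p}$ encodes the desired structure, and $\lambda\ge0$ sets the amount of regularization. Since $\lambda$ has to be tuned, one usually wants the solution $\bbeta^*(\lambda)$ for all $\lambda$.

For squared error loss, \citet{tt2011} computed these paths exactly through the dual problem. Stagewise methods trade exactness for cheap updates of a fixed small size. \citet{zy2007} proved that one such method recovers the lasso paths in the limit, and \citet{t2015} developed a general framework. The MM-DUST algorithm of \citet{cc2025} handles a general loss and a general $\D$, by taking stagewise steps in the dual of a quadratic majorization of \eqref{eq:glasso}.

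Theorem 3.1 of \citet{cc2025} asserts the uniform convergence of the MM-DUST paths. Its proof, the only one we know of, follows the distance to $\bbeta^*(\lambda)$ through four estimates and a recursion. The duality gap of \citet{j2013} bounds the dual suboptimality, which is converted into a distance from the exact minimizer of the majorized problem. That minimizer is shown to contract toward $\bbeta^*(\lambda)$, as in \citet[Proposition 2.3]{m2013}. A subgradient argument bounds the increments of the exact paths, and a separate lemma identifies the initial value as an exact solution. General results on inexact proximal gradient methods \citep{slb2011,asd2019} could replace the contraction and the recursion, but the other three estimates would remain to be proved.

We give a proof that follows objective values, and it rests on two observations. First, for a fixed feasible dual vector $\bv$, the primal update is an ordinary gradient step on $f(\bbeta)+\bv^\T\D\bbeta$. This smooth function lies below $F_\lambda$, and the stopping rule of the dual solver says that the two nearly agree at the updated point. Second, all the iterates can be compared with one \emph{fixed} point $\bx$. Because $F_\lambda(\bx)$ is affine in $\lambda$, the change in the tuning parameter is absorbed exactly, and the exact solution is needed only at the end, as a choice of $\bx$. Thus the exact minimizers of the subproblems and the increments of the exact paths drop out of the argument.

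The elementary inequalities that we use are not new. The analysis of a gradient step is that of \citet{p1963}; see \citet{kns2016}, who also extend it to exact proximal steps. The closest work in method is \citet{kmd2021}, who apply this analysis, with gradient errors, to track time-varying problems in objective value. They assume exact proximal steps and a bounded domain, and their bounds involve the drift of the objective and of its minimum. That an unsuccessful $\varepsilon$-move bounds a partial derivative is an idea of \citet{zy2007}, also used by \citet{cc2025}. Comparison with an arbitrary fixed point is familiar from estimate sequences \citep{n2004}. Our contribution is the reduction of the MM-DUST theorem to these facts, through Lemma~\ref{lem:step} and the invariant \eqref{eq:inv}.

Section~\ref{sec:dual} describes the dual problem and states the one-step inequality. Section~\ref{sec:path} recalls the algorithm, states the theorem, and examines two details of the implementation. Section~\ref{sec:app} treats logistic and Cox regression, and Section~\ref{sec:dis} concludes. Appendices~\ref{app:lem} and~\ref{app:thm} contain the entire proof of the theorem.

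\section{Primal \& Dual Problems under Majorization}\label{sec:dual}

Except in Section~\ref{sec:app}, the loss is differentiable, $\mu$-strongly convex and $L$-smooth, so that
\begin{align}
\frac{\mu}{2}\|\bx-\bb\|^2\le f(\bx)-f(\bb)-\nabla f(\bb)^\T(\bx-\bb)\le\frac{L}{2}\|\bx-\bb\|^2 \label{eq:sc}
\end{align}
for all $\bx,\bb\in\mathbb{R}^p$. Put $\kappa=L/\mu\ge1$. The matrix $\D$ is arbitrary. We denote its rows by $\bd_i^\T$ and set $\rho=\max_i\|\bd_i\|$.

\subsection{Dual Problem}

Given a current estimate $\bb$, MM-DUST replaces $f$ by the quadratic upper bound in \eqref{eq:sc}. A dual vector $\bu\in\mathbb{R}^m$ then yields the primal \emph{proposal}
\begin{align*}
\bz(\bu)=\bb-\frac1L\{\nabla f(\bb)+\D^\T\bu\},
\end{align*}
and the dual of the majorized problem is
\begin{align}
\mathop{\mbox{minimize}}_{\bu}\ \frac{1}{2L}\|L\bb-\nabla f(\bb)-\D^\T\bu\|^2=\frac L2\|\bz(\bu)\|^2,\quad\mbox{s.t. }\|\bu\|_\infty\le\lambda. \label{eq:dual}
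\end{align}
We use \eqref{eq:dual} only as the definition of what the algorithm computes.

\subsection{Dual Algorithm}\label{sec:solver}

Let $\lambda$ be a multiple of the step size $\varepsilon$. A \emph{move} changes one coordinate of $\bu$ by $\pm\varepsilon$. A feasible point $\bv$ of the grid $(\varepsilon\mathbb{Z})^m$ is \emph{$\varepsilon$-stationary} for \eqref{eq:dual} if no move that preserves feasibility strictly lowers the objective.

The dual solver starts from a feasible grid point and repeatedly takes the best move inside a box $\|\bu\|_\infty\le c$. It stops when no such move lowers the objective, or after $N_d$ moves. The analysis of \citet{cc2025} has $c=\lambda$, while their pseudocode sets $c$ to the $\ell_\infty$ norm of the starting point. We allow either choice.

The following inequality holds for any dual vector within $K$ moves of an $\varepsilon$-stationary point. It is proved in Appendix~\ref{app:lem}.

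\begin{lemma}\label{lem:step}
Suppose that $\bv$ is $\varepsilon$-stationary for \eqref{eq:dual} and that $\|\bu-\bv\|_1\le K\varepsilon$. Then, for every $\bx\in\mathbb{R}^p$,
\begin{align*}
F_\lambda(\bz(\bu))\le\Big(1-\frac1\kappa\Big)F_\lambda(\bb)+\frac1\kappa F_\lambda(\bx)+\delta(\lambda),
\end{align*}
where
\begin{align}
\delta(\lambda)=\frac{\rho^2}{L}\Big\{(2K+1)m\lambda\varepsilon+\frac{K^2\varepsilon^2}{2}\Big\}. \label{eq:delta}
\end{align}
\end{lemma}

\section{Path Iterations \& Their Convergence}\label{sec:path}

\subsection{The MM-DUST Algorithm}

The algorithm starts from the minimizer $\hb_0$ of $f$ subject to $\D\bbeta=\bzero$. Let $\bu^F$ be the least-norm minimizer of $\|L\hb_0-\nabla f(\hb_0)-\D^\T\bu\|$. Each of its coordinates is rounded to a multiple of $\varepsilon$, with error less than $\varepsilon$, to give $\hu_0$, and $\lambda_0=\|\hu_0\|_\infty$. Iteration $t$, for $1\le t<\lambda_0/\varepsilon$, has two parts.
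\begin{enumerate}
\item \textbf{Backward step.} Set $\lambda_t=\lambda_{t-1}-\varepsilon$ and $\hb_t=\hb_{t-1}$. Obtain $\hu_t$ from $\hu_{t-1}$ by replacing each coordinate $u_i$ of largest magnitude with $u_i-\varepsilon\,\sgn(u_i)$.
\item \textbf{Majorization steps} (at most $N_m$). Run the dual solver from $\hu_t$, with $\bb=\hb_t$ and $\lambda=\lambda_t$, and call its output $\bu$. If $F_{\lambda_t}(\bz(\bu))>F_{\lambda_t}(\hb_t)$, reject the proposal and end the iteration. Otherwise replace $(\hb_t,\hu_t)$ with $(\bz(\bu),\bu)$.
\end{enumerate}
Both parts keep $\hu_t$ on the grid with $\|\hu_t\|_\infty\le\lambda_t$. We extend the output to all $\lambda\ge0$ by $\hb(\lambda)=\hb_t$, where $t$ is the last computed index with $\lambda_t\ge\lambda$, and $t=0$ if $\lambda>\lambda_0$.

\subsection{Algorithmic Convergence}

As in the proof of \citet{cc2025}, let $N_0$ be the smallest number of moves within which every call of the dual solver, if allowed to continue past $N_d$ moves, reaches an $\varepsilon$-stationary point of its problem \eqref{eq:dual}. Both $N_0$ and $N_d$ may depend on $\varepsilon$.

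\begin{theorem}\label{thm:main}
Assume \eqref{eq:sc}, let $N_m\ge1$, and take $K=\max(N_0-N_d,0)<\infty$ in \eqref{eq:delta}. Then
\begin{align}
\sup_{\lambda\ge0}\ \frac\mu2\|\hb(\lambda)-\bbeta^*(\lambda)\|^2\le(\kappa+1)\varepsilon\|\D\bbeta^*(0)\|_1+\kappa\,\delta(\lambda_0). \label{eq:main}
\end{align}
Consequently, $\hb(\lambda)\to\bbeta^*(\lambda)$ uniformly in $\lambda\ge0$ whenever $\varepsilon\to0$ and $K\varepsilon\to0$. In particular, this holds if $|N_0-N_d|=O(1)$, and the uniform error is then $O(\sqrt\varepsilon)$.
\end{theorem}

The case $N_m=1$ and $|N_0-N_d|=O(1)$ is Theorem 3.1 of \citet{cc2025}, with the rate that their calculation gives. The proof, in Appendix~\ref{app:thm}, consists of checking by induction that
\begin{align}
F_{\lambda_t}(\hb_t)\le F_{\lambda_t+\kappa\varepsilon}(\bx)+\kappa\,\delta(\lambda_0)\quad\mbox{for every }\bx\in\mathbb{R}^p. \label{eq:inv}
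\end{align}
In words, the algorithm lags at most $\kappa$ steps behind the optimal value, and it carries the error of at most $\kappa$ dual problems.

\subsection{Implementation Issues}

Two details of the algorithm bear on the form of Theorem~\ref{thm:main}. The examples below, verified in Appendix~\ref{app:extra}, play no part in its proof.

\subsubsection{Rejected Proposals}

The original proof identifies $\hb_t$ with the proposal at every iteration, so it does not treat rejections. Our induction needs only that $\hb_t$ is no worse than the proposal in objective value, which is true in either case. Long runs of rejections do occur, and they rule out a faster rate.

\begin{proposition}\label{prop:sharp}
Let $\D$ be the $2\times2$ identity and $f(\bbeta)=\|\bbeta-\by\|^2/2$, with $\by=(1,1/2)^\T$ and $L=1$. Let $\varepsilon=1/n$ with $n\ge5$ odd. Then $N_0=0$, every proposal with $t\le1/(2\sqrt\varepsilon)$ is rejected, and
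$\max_t\|\hb_t-\bbeta^*(\lambda_t)\|\ge\sqrt\varepsilon/2-\varepsilon$.
\end{proposition}

\subsubsection{Radius of the Dual Box}

With $c=\lambda_t$, the number $N_0$ is always finite, since the solver descends strictly on a finite set. When $c$ is read from the starting point, it can fall below $\lambda_t$. The definition of $N_0$, here as in the original proof, still refers to the box of radius $\lambda_t$. The theorem would be false if it referred to the smaller box.

\begin{proposition}\label{prop:box}
Suppose that $c$ is the $\ell_\infty$ norm of the starting point. There is a problem satisfying \eqref{eq:sc} whose MM-DUST paths do not converge uniformly, even if every call of the solver runs until no move inside its box lowers the dual objective.
\end{proposition}

\section{Application}\label{sec:app}

The motivating losses of \citet{cc2025} are those of logistic and Cox regression,
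\begin{align*}
\sum_{i}\big\{\log(1+e^{\bx_i^\T\bbeta})-y_i\bx_i^\T\bbeta\big\}
\quad\mbox{and}\quad
\sum_{s}\Big\{\log\sum_{i\in\mathcal{R}_s}e^{\bx_i^\T\bbeta}-\bx_s^\T\bbeta\Big\},
\end{align*}
where $s$ ranges over the observed events and $\mathcal{R}_s\ni s$ is the risk set. Both have bounded gradients, so neither is strongly convex on $\mathbb{R}^p$. For a descent method, however, curvature on a sublevel set is enough; compare \citet[Section 2.3]{kns2016}.

\begin{proposition}\label{prop:local}
Theorem~\ref{thm:main} remains true if $f$ is convex and $L$-smooth on $\mathbb{R}^p$, and $\mu$-strongly convex, with $0<\mu\le L$, only on $\mathcal{S}=\{\bbeta:f(\bbeta)\le f(\hb_0)\}$. The logistic and Cox losses meet these conditions whenever they have a unique minimizer.
\end{proposition}

\section{Discussion}\label{sec:dis}

We have derived the uniform convergence of MM-DUST from the analysis of a single gradient step. The objective value suits this purpose because the algorithm monitors it and because it depends affinely on $\lambda$.

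Two questions are left for further work. First, we have weakened the condition on $N_0-N_d$ but have not removed it, and a choice of $N_d$ that can be certified in advance would be useful. Second, when $p$ exceeds the sample size, even the local strong convexity in Proposition~\ref{prop:local} generally fails. Convergence of the fitted values would be a natural target in that setting.

\clearpage
\appendix
\noindent{\bf\LARGE Supplement}

\section{Proof of Lemma~\ref{lem:step}}\label{app:lem}

Write $\bz=\bz(\bu)$ and $\bar\bz=\bz(\bv)$, so that $\|\bz-\bar\bz\|\le K\varepsilon\rho/L$. The function $h(\bbeta)=f(\bbeta)+\bv^\T\D\bbeta$ satisfies \eqref{eq:sc}, and its gradient at $\bb$ is $\bg=L(\bb-\bar\bz)$. Completing the square on each side of \eqref{eq:sc} gives
\begin{align*}
h(\bz)\le h(\bb)-\frac{\|\bg\|^2}{2L}+\frac L2\|\bz-\bar\bz\|^2,
\qquad
h(\bx)\ge h(\bb)-\frac{\|\bg\|^2}{2\mu}.
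\end{align*}
Since $\|\bv\|_\infty\le\lambda$, we have $h\le F_\lambda$. Eliminating $\|\bg\|^2$ therefore yields
\begin{align}
h(\bz)\le\Big(1-\frac1\kappa\Big)F_\lambda(\bb)+\frac1\kappa F_\lambda(\bx)+\frac{K^2\varepsilon^2\rho^2}{2L}. \label{eq:h}
\end{align}

Next, choose signs $s_i=\pm1$ with $s_i\bd_i^\T\bz=|\bd_i^\T\bz|$. Then
\begin{align*}
F_\lambda(\bz)-h(\bz)=\sum_{i=1}^m(\lambda-s_iv_i)\,|\bd_i^\T\bz|.
\end{align*}
The $i$th term vanishes if $s_iv_i=\lambda$. Otherwise the move from $v_i$ to $v_i+\varepsilon s_i$ is feasible, because $v_i$ and $\lambda$ are multiples of $\varepsilon$. Stationarity then gives $\|\bar\bz-\varepsilon s_i\bd_i/L\|^2\ge\|\bar\bz\|^2$, so that $s_i\bd_i^\T\bar\bz\le\varepsilon\rho^2/(2L)$ and
\begin{align*}
|\bd_i^\T\bz|\le s_i\bd_i^\T\bar\bz+\rho\|\bz-\bar\bz\|\le\frac{(2K+1)\varepsilon\rho^2}{2L}.
\end{align*}
As $0\le\lambda-s_iv_i\le2\lambda$, the sum is at most $(2K+1)m\lambda\varepsilon\rho^2/L$. Adding this bound to \eqref{eq:h} proves the lemma. \done

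\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

Fix $\bx$ and write $\delta=\delta(\lambda_0)$. We prove \eqref{eq:inv} by induction on $t$.

Since $\hb_0$ minimizes $f$ on the null space of $\D$, the vector $\nabla f(\hb_0)$ lies in the column space of $\D^\T$, while $\hb_0$ is orthogonal to that space. The least squares fit is thus $\D^\T\bu^F=-\nabla f(\hb_0)$. By convexity and $\D\hb_0=\bzero$,
\begin{align*}
F_{\lambda_0}(\hb_0)=f(\hb_0)\le f(\bx)+(\bu^F)^\T\D\bx\le F_{\lambda_0+\varepsilon}(\bx),
\end{align*}
which gives \eqref{eq:inv} for $t=0$.

For $t\ge1$, the first call of the solver ends within $K$ moves of an $\varepsilon$-stationary point, so Lemma~\ref{lem:step} applies to its proposal $\bz$, with $\bb=\hb_{t-1}$. Whether $\bz$ is accepted or rejected, $F_{\lambda_t}(\hb_t)\le F_{\lambda_t}(\bz)$. Using $F_{\lambda_t}\le F_{\lambda_{t-1}}$ and then the induction hypothesis,
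\begin{align*}
F_{\lambda_t}(\hb_t)
&\le\Big(1-\frac1\kappa\Big)F_{\lambda_{t-1}}(\hb_{t-1})+\frac1\kappa F_{\lambda_t}(\bx)+\delta\\
&\le\Big(1-\frac1\kappa\Big)\big\{F_{\lambda_t}(\bx)+(\kappa+1)\varepsilon\|\D\bx\|_1+\kappa\delta\big\}+\frac1\kappa F_{\lambda_t}(\bx)+\delta\\
&=F_{\lambda_t}(\bx)+\Big(\kappa-\frac1\kappa\Big)\varepsilon\|\D\bx\|_1+\kappa\delta.
\end{align*}
This proves \eqref{eq:inv}.

Now let $\lambda\ge0$, let $t$ be the index that defines $\hb(\lambda)$, and take $\bx=\bbeta^*(\lambda)$. We have $\lambda_t\le\lambda+\varepsilon$. Also $F_\lambda(\hb_t)\le F_{\lambda_t}(\hb_t)$, because either $\lambda\le\lambda_t$ or $\D\hb_t=\bzero$. The $\mu$-strongly convex function $F_\lambda$ is minimized at $\bx$, so \eqref{eq:inv} gives
\begin{align*}
\frac\mu2\|\hb_t-\bx\|^2\le F_\lambda(\hb_t)-F_\lambda(\bx)\le(\kappa+1)\varepsilon\|\D\bx\|_1+\kappa\delta.
\end{align*}
Finally, $\|\D\bx\|_1\le\|\D\bbeta^*(0)\|_1$, since otherwise $\bbeta^*(0)$ would have a smaller loss than $\bx$ and no larger a penalty. This proves \eqref{eq:main}. The convergence statements follow because $\lambda_0\le\|\bu^F\|_\infty+\varepsilon$ and $\bu^F$ does not depend on $\varepsilon$. \done

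\section{Additional Materials for Sections~\ref{sec:path} and~\ref{sec:app}}\label{app:extra}

\subsection{Proof of Proposition~\ref{prop:sharp}}

Here $\hb_0=\bzero$, $\bz(\bu)=\by-\bu$, $\lambda_0=1$ and $\hu_0=(1,a)^\T$, where $a=(1\pm\varepsilon)/2$. By induction, the $t$th backward step produces $(\lambda_t,\min(a,\lambda_t))^\T$. This is a feasible grid point nearest to $\by$, so the solver never moves and $N_0=0$.

If $t\varepsilon\le\sqrt\varepsilon/2$, then $\lambda_t=1-t\varepsilon>3/4>a$ and the proposal is $\bz=(t\varepsilon,\mp\varepsilon/2)^\T$. Hence
\begin{align*}
F_{\lambda_t}(\bz)-F_{\lambda_t}(\bzero)=\frac12\|\bz\|^2-\by^\T\bz+\lambda_t\|\bz\|_1\ge-\frac{(t\varepsilon)^2}{2}+\Big(\lambda_t-\frac12\Big)\frac\varepsilon2>0.
\end{align*}
All these proposals are therefore rejected and $\hb_t=\bzero$, whereas soft thresholding gives $\bbeta^*(\lambda_t)=(t\varepsilon,0)^\T$. The largest such $t$ has $t\varepsilon>\sqrt\varepsilon/2-\varepsilon$. \done

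\subsection{Proof of Proposition~\ref{prop:box}}

Take $f(\bbeta)=\|\bbeta-\by\|^2/2$ with $\by=(33,-2)^\T$ and $L=1$, and let $\D$ have rows $(5,0)$, $(8,-2)$ and $(1,1)$. Then $\hb_0=\bzero$ and $\bz(\bu)=\by-\D^\T\bu$. The null space of $\D^\T$ is spanned by $\bw=(-2,1,2)^\T$. The vector $(3,2,2)^\T$ is orthogonal to $\bw$ and solves $\D^\T\bu=\by$, so it equals $\bu^F$. Let $\varepsilon=1/(4n)$ for a positive integer $n$, so that $\hu_0=\bu^F$ and $\lambda_0=3$.

Suppose that $1\le t\le n$, $\hb_{t-1}=\bzero$ and $\hu_{t-1}=\bu^F+(t-1)\varepsilon\bw$. The backward step lowers only $u_1$, after which $c=u_1\ge5/2+\varepsilon$ and $u_2,u_3\le5/2-2\varepsilon$. Comparing the feasible moves shows that the solver raises $u_2$, lowers $u_1$, and raises $u_3$ twice, with $\bz/\varepsilon$ passing through
\begin{align*}
(5,0)\to(-3,2)\to(2,2)\to(1,1)\to(0,0).
\end{align*}
The proposal $\bzero$ is accepted, and $\hu_t=\bu^F+t\varepsilon\bw$.

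By induction, $\|\hu_n\|_\infty=5/2=\lambda_n-1/4$. Each later backward step lowers this norm by $\varepsilon$ until it vanishes, and the solver never raises it. Once $\lambda_t\le1/4$, we therefore have $c=0$ and every proposal equals $\by$. So $\hb(\lambda)$ takes at most two values on $[0,1/4]$, for every $n$. On this interval $\bbeta^*(\lambda)=\by-\lambda(14,-1)^\T$, since at that point $\D\bbeta$ has positive entries and $\nabla F_\lambda$ vanishes. Two values cannot approximate this segment arbitrarily well. \done

\subsection{Proof of Proposition~\ref{prop:local}}

The set $\mathcal{S}$ is closed and convex, and strong convexity on it makes it bounded. Outside $\mathcal{S}$ we have $F_\lambda>F_\lambda(\hb_0)$, so $\bbeta^*(\lambda)$ exists, lies in $\mathcal{S}$, and is unique. The rejection rule makes $F_{\lambda_t}(\hb_t)$ nonincreasing in $t$, so every $\hb_t$ lies in $\mathcal{S}$ too. With $\bx=\bbeta^*(\lambda)$, Appendices~\ref{app:lem} and~\ref{app:thm} use strong convexity only between $\bx$ and the iterates. They thus apply unchanged.

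Now let $f$ be the logistic or Cox loss, with a unique minimizer. Its Hessian is continuous and bounded. For the logistic loss, $\ba^\T\nabla^2f(\bbeta)\ba$ is a positively weighted sum of the $(\bx_i^\T\ba)^2$. For the Cox loss, it is a sum of variances of $\bx_i^\T\ba$ under positive weights on the risk sets. In both cases its vanishing makes $f$ constant along every line with direction $\ba$, which forces $\ba=\bzero$. Hence the Hessian is positive definite everywhere.

On the unit sphere around the minimizer, $f$ exceeds its minimum by at least a positive constant. By convexity, $f$ then grows at least linearly, and $\mathcal{S}$ is compact. We may take $\mu$ to be the minimum over $\mathcal{S}$ of the smallest eigenvalue of $\nabla^2f$. \done

\end{document}
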